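# Global Matrix Autoregression without Network Data: Identification and Minimax Estimation under Correlated Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity-induced global matrix autoregressive (SIGMAR) model measures contemporaneous spillovers among $k$ variables in $n$ countries. Its existing theory requires an observed network and independent shocks of equal variance. We show that both requirements can be dropped. Without the sparse term, we list all observationally equivalent parameters, and find that almost every network is identified from two autocovariance matrices once $k\ge2$ and $n\ge3$. With a small sparse term having $s$ nonzero entries, identification is global and stable, with constants free of the dimension. For Gaussian shocks with any well-conditioned covariance, a polynomial-time estimator recovers all coefficients, including a possibly dense network, with squared Frobenius error of order $(n^2+k^2+s\log(kn))/T$. This rate is minimax optimal. The estimator also tolerates pervasive common factors.

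## 1 Introduction

When many economies move together within a quarter, they may be acting on one another, or they may be responding to the same shock. Separating these explanations is part of the reflection problem of Manski (1993), and it is harder when the network is unknown. Global vector autoregressions (Pesaran et al., 2004) therefore fix the network in advance, usually from trade flows.

Wu, Yang, Xu and Feng (2025) combine such a network with the matrix autoregression (MAR) of Chen et al. (2021) and a sparse correction. For the resulting SIGMAR model, they study quasi-maximum likelihood in fixed dimensions, with a known network and noise covariance $\sigma^2I$. They regard the covariance restriction as crucial for identification. It excludes global shocks, however, so all comovement of the forecast errors must be explained by the trade network.

Existing approaches to unknown networks impose other restrictions. Gao et al. (2019) assume bandedness, and Ma et al. (2023) assume sparsity. For matrix time series, Dou et al. (2025) use known or banded weights. Kidik and Bauer (2026) propose estimating the weights from the reduced form, supported by a count of equations. The structural models of Moreira Lara et al. (2026) and van der Sluis (2026) have a separable innovation covariance and restrict each Kronecker factor. High-dimensional rates such as those of Wang et al. (2024) concern models without simultaneity.

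The closest identification result is that of de Paula, Rasul and Souza (2025). They recover $W$ in $y_t=\rho Wy_t+(\beta I+\gamma W)x_t+e_t$, using the fact that the regressors act through the same network. In SIGMAR, the lagged country matrix is unrelated to the network, so every country's past can enter every equation.

This paper shows that observing several variables per country replaces both the network data and the covariance restriction. The results are as follows.

1. Without the sparse term, we give a necessary and sufficient condition for identification (Theorem 1).
2. With the sparse term, the structural coefficients are Lipschitz functions of the reduced form, uniformly in the dimension (Theorem 2).
3. A polynomial-time estimator attains the minimax rate (Theorems 3 and 4). If $n\asymp k$ and there is no sparse term, a number of periods independent of $n$ gives any prescribed relative accuracy.
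4. The error bound extends to common factors with arbitrary dynamics, at the cost of one additional term (Theorem 5).

The estimator alternates convex regression with algebraic inversion and hard thresholding, in the spirit of nonconvex robust PCA (Netrapalli et al., 2014). Its convex constraint comes from the noncommutative Grothendieck inequality, whose algorithmic use is due to Naor et al. (2014).

Section 2 describes the model and Section 3 the estimator. Section 4 states the theory, Section 5 treats common factors, and Section 6 concludes. All proofs are in the supplementary materials.

**Notations.** Let $p=kn$. For $m\times m$ matrices, put $\langle M,N\rangle=m^{-1}\operatorname{tr}(M^\top N)$ and $|M|=\langle M,M\rangle^{1/2}$. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Thus $|P\otimes Q|=|P||Q|$, and $|MN|$ is at most both $\|M\||N|$ and $|M|\|N\|$. The Kronecker rank of a matrix is its rank after the rearrangement $P\otimes Q\mapsto\operatorname{vec}(P)\operatorname{vec}(Q)^\top$ of Van Loan and Pitsianis (1993). Constants in $\lesssim$ and $O(\cdot)$ depend only on the number $K$ introduced below.

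## 2 The SIGMAR model with an unknown network

### 2.1 The model and its reduced form

Let $x_t=\operatorname{vec}(X_t)$, where $X_t\in\mathbb R^{k\times n}$, $k\ge2$ and $n\ge3$. The model is
$$x_t=(W\otimes C)x_t+(B\otimes A+S)x_{t-1}+e_t,\qquad \operatorname{diag}(W)=0. \tag{1}$$
We observe $x_0,\dots,x_T$. The unknowns are $\vartheta=(W,C,B,A)$, the sparse matrix $S$, and the nonsingular covariance $\Sigma$ of $e_t$. Define
$$G=I-W\otimes C,\qquad L=G^{-1}(B\otimes A),\qquad \Pi=L+G^{-1}S.$$
Primes and subscripts denote the same objects at other parameter values.

For a stationary solution with $e_t$ uncorrelated with the past, the autocovariances at lags zero and one determine $\Pi$. Conversely, if $\Pi'=\Pi$, the shocks $G'G^{-1}e_t$ generate the same data under the primed parameter. With $\Sigma$ unrestricted, observational equivalence therefore means $\Pi'=\Pi$. We identify parameters that differ only by moving a scalar between the two factors of a Kronecker product.

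If the lag coefficient were unrestricted, every invertible $G$ would be compatible with $\Pi$. The Kronecker structure changes this, because
$$L^{-1}=B^{-1}\otimes A^{-1}-B^{-1}W\otimes A^{-1}C \tag{2}$$
has Kronecker rank at most two. When the rank is two, (2) determines $W$ up to a fractional linear transformation. The zero diagonal then usually removes that ambiguity.

### 2.2 Parameter spaces

Fix $K\ge2$. Let $\Theta$ be the set of $\vartheta$ such that
$$\operatorname{diag}(W)=0,\qquad \|W\|\le1,\qquad \|C\|\le1-1/K,$$
and all singular values of $A$ and $B$ lie in $[1/K,K]$. On $\Theta$ we have $\|G\|\le2$, $\|G^{-1}\|\le K$, $\|L\|\le K^3$ and $\|L^{-1}\|\le2K^2$.

We partition the entries of a $p\times p$ matrix in four ways, each with an integer budget.

| Groups of the partition | Entries per group | Budget |
|---|---|---|
| the whole matrix | $p^2$ | $s$ |
| rows | $p$ | $s_1$ |
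| country pairs (the $k\times k$ blocks) | $k^2$ | $s_2$ |
| variable pairs | $n^2$ | $s_3$ |

Let $\mathcal S$ be the set of matrices in which no group has more nonzero entries than its budget. For $\theta=(\vartheta,S)$, we measure error by
$$\rho(\theta',\theta)=|W'\otimes C'-W\otimes C|+|B'\otimes A'-B\otimes A|+|S'-S|.$$
Thus $p\rho^2$ is, within a factor of three, the sum of the three squared Frobenius errors. We write $\rho(\vartheta',\vartheta)$ for the first two terms.

## 3 Localized least squares estimation

### 3.1 Projection onto the model

The map $\operatorname{Thr}$ runs through the four partitions in turn. In each group it keeps the entries of largest magnitude, up to the budget. Its output lies in $\mathcal S$. Each step is a nearest-point map onto a set containing $\mathcal S$, so
$$|\operatorname{Thr}(Z)-S|\le16|Z-S|\qquad\text{for }S\in\mathcal S. \tag{3}$$

The map $\operatorname{Inv}(\hat L,h)$ turns an estimate of $L$ into a point of $\Theta$, using a mesh $h>0$.

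1. Raise the singular values of $\hat L$ to at least $1/(2K^2)$ and invert. Compute a best Kronecker rank two approximation $U_1\otimes V_1+U_2\otimes V_2$ of the inverse.
2. Let $P_1,P_2$ range over an $h$-net of $\{P\in\operatorname{span}(U_1,U_2):|P|\le K\}$. Let $Q_1,Q_2$ range over the analogous net for $V_1,V_2$.
3. For each choice, clip the singular values of $P_1$ and $Q_1$ to $[1/K,K]$, and call the inverses $B'$ and $A'$. Obtain $W'$ and $C'$ by projecting $B'P_2$ and $A'Q_2$ onto their convex constraint sets in $\Theta$.
4. Return the candidate minimizing $|G'\hat L-B'\otimes A'|$.

The search has at most eight dimensions, whatever $n$ and $k$ are.

### 3.2 The algorithm

Consider finite sums $\sum_lP_l\otimes Q_l$ satisfying
$$\sum_lP_lP_l^\top\preceq I,\quad\sum_lP_l^\top P_l\preceq I,\quad\sum_lQ_lQ_l^\top\preceq I,\quad\sum_lQ_l^\top Q_l\preceq I.$$
Let $\mathcal M_1(r)$ consist of those with $\sum_l|P_l|^2\le r^2$, and $\mathcal M_2(r)$ of those with $\sum_l|Q_l|^2\le r^2$. Put $\mathcal M(r)=\mathcal M_1(r)+\mathcal M_2(r)$. All these sums are linear in $\sum_lv_lv_l^\top$, where $v_l$ stacks $\operatorname{vec}P_l$ and $\operatorname{vec}Q_l$. Hence $\mathcal M(r)$ is compact and convex, with a semidefinite description of polynomial size.

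Let $\mathcal Z(r)$ be the convex set of $Z$ with $|Z|\le r$ such that, for each of the four partitions,
$$\sum_{\text{groups }g}\|Z_g\|_1^2\le2pr^2\times\text{budget}.$$
By Cauchy–Schwarz, $S-S'\in\mathcal Z(|S-S'|)$ for $S,S'\in\mathcal S$.

Let $K_0$ and $\delta$ be constants depending only on $K$, and put
$$\epsilon_T^2=\frac{n^2+k^2+s\log p}{pT}.$$

**Algorithm 1.** Start from $\vartheta_0=(0,0,I,I)$, $S_0=0$ and $r_0=4K^2$. While $r_j\ge\epsilon_T/\delta^2$, do the following.

1. Write $\Psi=B_j\otimes A_j+S_j+M+Z$. To within $\delta^2r_j^2$, minimize
$$\ell_j(\Psi)=\frac1{pT}\sum_{t=1}^T\|G_jx_t-\Psi x_{t-1}\|^2$$
over $M\in K_0\mathcal M(r_j)$ and $Z\in\mathcal Z(r_j)$ with $\|\Psi\|\le5K^3$. Call the result $(\hat M,\hat Z,\hat\Psi)$. Stop if the program is infeasible.
2. Set $\vartheta_{j+1}=\operatorname{Inv}\big(G_j^{-1}(B_j\otimes A_j+\hat M),\delta r_j\big)$ and $S_{j+1}=\operatorname{Thr}(S_j+\hat Z)$.
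3. Set $r_{j+1}=r_j/2$.

Return the last iterate $\hat\theta$.

Since $\epsilon_T^2\ge2/T$, there are $O(\log 2T)$ rounds, each with $O(T^4)$ candidates. The algorithm thus uses polynomially many singular value decompositions and convex programs of polynomial size, solved to inverse-polynomial accuracy. This is what we mean by polynomial time.

## 4 Theoretical analysis

We first describe identification exactly when there is no sparse term. For real $z$ outside the spectrum of $W$, write $R(z)=(zI-W)^{-1}$. The norm bounds in $\Theta$ are not needed here.

**Theorem 1.** *Consider model (1) with $S=0$. Suppose that $A,B,G$ are invertible, $W\ne0$, and $C$ is not a multiple of $I$. The other parameters observationally equivalent to $\vartheta$ are exactly*
$$W'=R(z)-gI,\quad C'=N^{-1}(zC-I),\quad B'=R(z)B,\quad A'=N^{-1}A, \tag{4}$$
*where all diagonal entries of $R(z)$ equal $g$ and $N=gI+(1-zg)C$ is invertible. Thus $\vartheta$ is identified if and only if no such $z$ exists. This holds for almost every zero-diagonal $W$, and for almost every row-stochastic zero-diagonal $W$.*

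The condition on $C$ is necessary. If $C=cI$, then $\Pi=(I-cW)^{-1}B\otimes A$ is also the transition matrix of a MAR with no network. In particular, one variable per country never suffices. Vertex-transitive networks also fail, since their resolvents have constant diagonal and $zN\to I$ as $z\to\infty$.

For bounds that are uniform in the dimension, we quantify these conditions.

**Assumption 1.** $\vartheta\in\Theta$ and $\min_c|C-cI|\ge1/K$. For every real $z$ outside the spectrum of $W$,
$$\min_g\frac1n\sum_{i=1}^n\frac{(R_{ii}(z)-g)^2}{\sum_jR_{ji}(z)^2}\ge\frac1{K^2(1+z^2)^2}. \tag{5}$$

Condition (5) says that countries differ in how much of their own movement returns to them. As $z\to\infty$, it bounds the variance of the diagonal of $W^2$ from below, which is a quantitative form of condition (A5) of de Paula et al. (2025).

For fixed $n$, almost every $W$ satisfies (5) for some $K$ (Section S1). For growing $n$, suppose a fixed fraction of the countries form groups that do not influence outsiders, with internal weights from a finite list of matrices satisfying (5). Then (5) holds uniformly in $n$, whatever the other weights are. The reason is that the corresponding columns of $R(z)$ are those of the groups' own resolvents.

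**Assumption 2.** $S\in\mathcal S$ and $s_3\le\eta n$. For all $P$ and $Q$,
$$|(P\otimes I)S|\le\eta|P|,\qquad|(I\otimes Q)S|\le\eta|Q|. \tag{6}$$
In addition, one of the following holds:

- (a) $s_2\le\eta k$;
- (b) every $k\times k$ matrix $Z$ with at most $2s_2$ nonzero entries is at distance at least $|Z|/K$ from $\mathcal K=\operatorname{span}\{C^lA:l\ge0\}$.

Here $\eta$ is a small constant independent of $n,k,T$. Condition (6) holds if $\|S\|\le\eta$, and in high dimensions it also permits isolated entries of order one. The budgets $s_2,s_3$ are of the kind used by Hsu et al. (2011). Case (b) serves small $k$: if $2s_2\le k^2-k$, almost every $(C,A)$ satisfies it for some $K$ (Section S1).

**Theorem 2.** *There is $\eta_0(K)>0$ such that, under Assumptions 1 and 2 with $\eta\le\eta_0$,*
$$\rho(\theta',\theta)\lesssim|\Pi'-\Pi|\qquad\text{for every }\theta'\in\Theta\times\mathcal S.$$
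*In particular, $\theta$ is globally identified in $\Theta\times\mathcal S$, whatever $\Sigma$ is.*

**Remark 1.** The budgets in case (a) cannot be raised to $s_2=k$ and $s_3=n$. Take $A,C$ diagonal, $S=0$ and $\|W\|<1$. Change one off-diagonal entry of $W$ slightly to obtain $W'$, and put $S'=((W-W')\otimes C)\Pi$. Then $\Pi'=\Pi$, and $S'$ respects these larger budgets.

**Assumption 3.** The $e_t$ are independent $\mathcal N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. The process is stationary and $\sum_{l\ge0}\|\Pi^l\|\le K$.

No sparsity or separability is imposed on $\Sigma$, which may have more free parameters than there are observations.

**Theorem 3.** *There are $K_0$ and $\delta>0$, depending only on $K$, with the following property. Suppose Assumptions 1–3 hold with $\eta\le\delta^4$, and $T\ge\max\{1,\delta^{-4}s_1\log p\}$. In case (a), with probability at least $1-p^{-2}$, Algorithm 1 satisfies*
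$$\|\hat W\otimes\hat C-W\otimes C\|_F^2+\|\hat B\otimes\hat A-B\otimes A\|_F^2+\|\hat S-S\|_F^2\lesssim\min\Big\{\frac{n^2+k^2+s\log p}{T},\,p\Big\}. \tag{7}$$
*In case (b), the same holds after modifying Step 2 as in Section S4. The modified algorithm runs in polynomial time for fixed $k$.*

The network itself is recovered up to its unavoidable scale. The proof of Lemma 1 gives $\min_t|t\hat W-W|/|W|\lesssim\epsilon_T$.

**Theorem 4.** *Let $K$ exceed an absolute constant and let $0<\eta\le1$. Suppose $s_2\le\eta k$, $s_3\le\eta n$, $s\le\min\{ps_1,n^2s_2,k^2s_3\}$ and $T\ge\max\{1,s_1\log p\}$. For every estimator there is a model satisfying Assumptions 1–3 under which, with probability at least $1/2$, the left side of (7) is at least $c(\eta)>0$ times the minimum on the right. When $s=0$, this holds for the first term alone.*

The condition on $s$ only says that the total budget does not exceed what the other budgets allow. For $S=0$, Theorems 3 and 4 show that $W\otimes C$ can be estimated with uniformly vanishing relative error exactly when $T/(n/k+k/n)\to\infty$, along any sequence with $p\to\infty$.

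## 5 Estimation under common factors

A global shock produces a covariance eigenvalue of order $p$, which Assumption 3 excludes. To allow it, let
$$x_t=\sum_{l\ge0}\Pi^lG^{-1}(e_{t-l}+\Lambda f_{t-l}),\qquad f_t\in\mathbb R^m,\qquad\sup_t\mathbb E\|\Lambda f_t\|^2\le p^K.$$
The factors may be nonstationary, non-Gaussian and dependent on $(e_t)$. A constant factor gives fixed effects.

**Theorem 5.** *Let the coefficients, $(e_t)$ and $T$ be as in Theorem 3, and let $K_1$ be a suitable constant depending only on $K$. Remove the leading $m\lceil K_1\log p\rceil$ singular components from $(x_0,\dots,x_T)$. Run the algorithm with $\epsilon_T^2$ increased by $m(p+T)\log p/(pT)$. With probability at least $1-2p^{-2}$, the left side of (7) is*
$$O\Big(\frac{n^2+k^2+s\log p+m(p+T)\log p}{T}\Big).$$

For fixed $k$ and $m$, the rate is therefore unchanged whenever $T=O(n^2/\log n)$.

## 6 Conclusion

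The Kronecker lag structure of SIGMAR was introduced for parsimony. It also identifies the contemporaneous network and separates it from correlated shocks, and the minimax error is essentially the number of coefficients divided by $T$.

The rates require well-conditioned lag matrices, a small sparse term, and known bounds $K,s,s_1,s_2,s_3$. Condition (5) also excludes networks whose weights become diffuse as $n$ grows. The constants are not optimized, and the algorithm has not been tested numerically. Inference on individual links remains open.

---

# Supplementary Materials

## S1 Proof of Theorem 1 and genericity of the assumptions

Suppose $L'=L$, so that $A'$ and $B'$ are invertible. The pairs $(I,W)$ and $(I,C)$ are linearly independent, so (2) has Kronecker rank exactly two. Comparing its two factorizations gives
$$B'^{-1}=B^{-1}(aI+bW),\qquad B'^{-1}W'=B^{-1}(cI+dW),\qquad\tau=ad-bc\ne0.$$
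Comparing coefficients then gives $\tau AA'^{-1}=dI+cC$ and $\tau AA'^{-1}C'=bI+aC$.

If $b=0$, the zero diagonal of $W'$ forces $c=0$, and $\vartheta'$ is a rescaling of $\vartheta$. If $b\ne0$, rescale so that $b=-1$ and $\tau=1$, and put $z=a$. Then $c=1-zd$ and $W'=R(z)-dI$. The zero diagonal forces $d=g$, which gives (4).

Conversely, expanding (4) gives $((zI-W)\otimes N)G'=G$, and hence $L'=L$. This parameter differs from $\vartheta$ because $B'$ is not proportional to $B$.

*Generic networks.* Let $\chi_i(z)$ be the $i$th diagonal entry of the adjugate of $zI-W$. Since $\operatorname{diag}(W)=0$, the polynomials $\chi_2-\chi_1$ and $\chi_2-\chi_3$ have degree at most $n-3$. Their resultant as binary forms of that degree is a polynomial in $W$. For $n=3$, use the constant $\chi_2-\chi_1$ in its place.

Consider the row-stochastic network with $w_{12}=1$, $w_{21}=w_{23}=1/2$, and unit weights along $3\to4\to\dots\to n\to2$. The two differences are $1/2$ and $z^{n-3}/2$, so the resultant is nonzero there. It is therefore nonzero almost everywhere in both classes.

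A nonzero resultant gives $|\chi_2-\chi_1|+|\chi_2-\chi_3|\ge c_W(1+z^2)^{(n-3)/2}$ with $c_W>0$. Thus no $R(z)$ has constant diagonal. The entries of the adjugate have degree at most $n-1$, so (5) also holds for some $K$. ∎

*Genericity of case (b).* By Cayley–Hamilton, $A,CA,\dots,C^{k-1}A$ span $\mathcal K$. It suffices that their entries at any $k$ given positions $(i_a,j_a)$ form a nonsingular matrix. This is a polynomial condition, so one example for each set of positions is enough.

Take $C=UDU^{-1}$ and $A=UV^\top$, with $D$ diagonal with distinct entries. Then $\mathcal K$ is spanned by the matrices $u_av_a^\top$ formed from the columns of $U$ and $V$. The polynomial $\det(U_{i_ba}V_{j_ba})_{a,b}$ equals one when $u_a$ and $v_a$ are the $i_a$th and $j_a$th coordinate vectors. It is therefore nonzero for some pair with $U$ invertible.

## S2 Some lemmas

Assumption 1 is in force throughout. Let $M$ have constant diagonal $g$, and put $F=M(zI-W)-I$. Then $FR=M-R$, so $|g-R_{ii}|\le\|F_{i\cdot}\|\|R_{\cdot i}\|$. By (5), scaling and continuity,
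$$|M(aI+bW)-I|\ge\frac{b^2}{K(a^2+b^2)} \tag{S1}$$
for every such $M$ and every $(a,b)\ne0$. Taking $M=I$ and $a=b=1$ gives $|W|\ge1/(2K)$. Since $\langle W,I\rangle=0$, and by the condition on $C$,
$$|aI+bW|\gtrsim|a|+|b|,\qquad|aI+bC|\gtrsim|a|+|b|. \tag{S2}$$

Let $\mathcal A(r)$ be the closed convex hull of the products $P\otimes Q$ with $\|P\|,\|Q\|\le1$ and $\min(|P|,|Q|)\le r$. Then $\mathcal A(r)\subset\mathcal M(r)$. Multiplication by $P\otimes Q$ maps $\mathcal A(r)$ into $\|P\|\|Q\|\mathcal A(r)$. Under (6), $|MS|\le\eta r$ for $M\in\mathcal A(r)$.

**Lemma 1.** *There is $K_0=K_0(K)$ such that, if $\vartheta'\in\Theta$ and $\rho(\vartheta',\vartheta)\le r$, then*
$$E=G'L-B'\otimes A'\qquad\text{and}\qquad H=(G'-G)G^{-1}$$
*belong to $K_0\mathcal A(r)$. Moreover $E=E_1+\sum_lP_l\otimes Q_l$, where every block of $E_1$ lies in $\mathcal K$ and $\sum_l\|P_l\||Q_l|\lesssim r$.*

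*Proof.* Write $C'=tC+C^\perp$ with $\langle C^\perp,C\rangle=0$, so that $|t|\le K$. Then
$$W'\otimes C'-W\otimes C=(tW'-W)\otimes C+W'\otimes C^\perp.$$
The two terms are orthogonal, so $|tW'-W|\le Kr$ and $|W'||C^\perp|\le r$. It follows that $|W||C^\perp|\lesssim r$, and hence $|C^\perp|\lesssim r$. All four factors have bounded operator norm. The same decomposition applies to $B'\otimes A'-B\otimes A$.

Now substitute these decompositions and $G^{-1}=\sum_lW^l\otimes C^l$ into $H$ and into
$$E=(G'-G)G^{-1}(B\otimes A)-(B'\otimes A'-B\otimes A).$$
The terms containing neither $C^\perp$ nor $A^\perp$ form $E_1$. ∎

**Lemma 2.** *For every $\vartheta'\in\Theta$, $\rho(\vartheta',\vartheta)\lesssim|G'L-B'\otimes A'|$. Consequently,*
$$\rho(\operatorname{Inv}(\hat L,h),\vartheta)\lesssim|\hat L-L|+h.$$

*Proof.* Let $\epsilon=|G'L-B'\otimes A'|$, and write $\approx$ for equality up to $O(\epsilon)$ in $|\cdot|$. Since $\rho$ is bounded on $\Theta$, we may assume $\epsilon$ is small.

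Put $P=B'B^{-1}$ and $Q=A'A^{-1}$. Both are bounded and have bounded inverses. Right multiplication by $L^{-1}$ gives $G'\approx(P\otimes Q)G$, and so
$$I\otimes Q^{-1}-W'\otimes Q^{-1}C'\approx P\otimes I-PW\otimes C.$$
By (S2), the basis dual to $(I,C)$ is bounded. Pairing the second Kronecker factor with this basis yields bounded numbers $a,b,c,d$ such that
$$P\approx dI-bW',\qquad PW\approx-cI+aW'.$$
With $\tau=ad-bc$, these imply
$$P(aI+bW)\approx\tau I,\qquad P(cI+dW)\approx\tau W',\qquad W'(aI+bW)\approx cI+dW.$$
The first two relations and (S2) give $|b|+|d|\lesssim|\tau|+\epsilon$. Also $1\lesssim|P|\lesssim|b|+|d|+\epsilon$. Hence $|\tau|\gtrsim1$.

The matrix $M=(dI-bW')/\tau$ has constant diagonal, and
$$M(aI+bW)-I=\frac b\tau\{cI+dW-W'(aI+bW)\}.$$
By (S1), $b^2\lesssim|b|\epsilon$. Thus $P\approx dI$ and $G'\approx I\otimes dQ-W\otimes dQC$. Pairing the first factor with $I$ gives $dQ\approx I$, since $W$ and $W'$ have zero trace. Therefore $P\otimes Q\approx I$, which gives $G'\approx G$ and $B'\otimes A'\approx B\otimes A$.

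For the second claim, put $\epsilon'=|\hat L-L|+h$. Clipping singular values and truncating the Kronecker rank are nearest-point maps onto sets containing the target, so each at most doubles the error. Inversion is Lipschitz on matrices with bounded inverses. Hence $U_1\otimes V_1+U_2\otimes V_2$ is within $O(\epsilon')$ of (2).

Pairing with the bounded basis dual to $(A^{-1},A^{-1}C)$ shows that $B^{-1}$ and $B^{-1}W$ are within $O(\epsilon')$ of $\operatorname{span}(U_1,U_2)$. Their projections onto this span have norm at most $K$. The same argument applies to $A^{-1}$ and $A^{-1}C$. Some candidate is therefore within $O(\epsilon')$ of $\vartheta$ and has criterion value $O(\epsilon')$. The selected candidate then has $|G'L-B'\otimes A'|\lesssim\epsilon'$, and the first claim applies. ∎

**Lemma 3.** *Let $Z\in\mathcal Z(r')$ and $s_3\le\eta n$. Then $|\langle P\otimes Q,Z\rangle|\le\sqrt{2\eta}\,\|P\||Q|r'$. If also $s_2\le\eta k$, then $|\langle M,Z\rangle|\le2\sqrt{2\eta}\,rr'$ for $M\in\mathcal M(r)$.*

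*Proof.* For $M\in\mathcal M_2(r)$, Cauchy–Schwarz bounds every entry in variable pair $(a,b)$ by $q_{ab}=(\sum_l(Q_l)_{ab}^2)^{1/2}$. Since $\sum q_{ab}^2\le kr^2$,
$$|\langle M,Z\rangle|\le p^{-1}\sum_{a,b}q_{ab}\|Z_{(a,b)}\|_1\le p^{-1}\sqrt k\,r\sqrt{2p\eta n}\,r'=\sqrt{2\eta}\,rr'.$$
The first claim follows in the same way with $q_{ab}=\|P\||Q_{ab}|$. For $\mathcal M_1(r)$, use country pairs. ∎

Let $\Gamma=\operatorname{Cov}(x_t)$ and $\hat\Gamma=T^{-1}\sum_tx_{t-1}x_{t-1}^\top$. Define
$$D_1=\hat\Gamma-\Gamma,\qquad D_2=T^{-1}\sum_tG^{-1}e_tx_{t-1}^\top,\qquad D_3=SD_1S^\top.$$

**Lemma 4.** *Suppose Assumption 3 holds and $\kappa=(s_1\log p/T)^{1/2}\le1$. With probability at least $1-p^{-2}$, for all $D\in\{D_1,D_2,D_3\}$ and all $r>0$,*
$$|\langle MD,\Delta\rangle|\lesssim\epsilon_Tr,\qquad|\langle ZD,Z\rangle|\lesssim\kappa r^2,$$
*whenever $M\in\mathcal M(1)$, $\Delta\in\mathcal M(r)+\mathcal Z(r)$ and $Z\in\mathcal Z(r)$.*

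*Proof.* **Step 1: reduction to single products.** Haagerup (1985, Theorem 1.1) implies that a bilinear form $\varphi$ on two C\*-algebras satisfies
$$\Big|\sum_l\varphi(P_l,Q_l)\Big|\le\|\varphi\|\Big(\big\|\sum P_l^*P_l\big\|+\big\|\sum P_lP_l^*\big\|\Big)^{1/2}\Big(\big\|\sum Q_l^*Q_l\big\|+\big\|\sum Q_lQ_l^*\big\|\Big)^{1/2}.$$
Complexifying a real form increases its norm by a factor of at most four. By duality, $\mathcal M(1)\subset16\mathcal A(1)$.

**Step 2: reduction to sparse matrices.** If $s=0$ or $s_1=0$, then $\mathcal Z(r)=\{0\}$ and all terms involving $Z$ vanish. Otherwise, let $\mathcal Z_0$ consist of the $Z$ with $|Z|\le1$ that respect the budgets $s$ and $s_1$. We use a variant of Maurey's sampling argument. For $Z\in\mathcal Z(1)$ with rows $z_a$, put
$$\lambda_a=\max\{\|Z\|_1/s,\ \|z_a\|_1/s_1\},\qquad\pi_{ab}=\min\{1,|Z_{ab}|/\lambda_a\}.$$
The $\pi_{ab}$ sum to at most $s$ overall and to at most $s_1$ in each row.

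Place half-open intervals of these lengths end to end, row by row. Select those hit by a uniformly shifted integer lattice, and divide each selected entry by $\pi_{ab}$. The resulting $\tilde Z$ respects both budgets and has mean $Z$. Moreover,
$$\mathbb E\|\tilde Z\|_F^2\le\|Z\|_F^2+\sum_a\lambda_a\|z_a\|_1\le5p.$$
Thus $\mathcal Z(1)\subset\sqrt5\operatorname{conv}\mathcal Z_0$.

Elements of $\mathcal M(r)$ satisfy $\sum_l|P_l||Q_l|\le2r$. It therefore suffices to prove $N_1,N_2\lesssim\epsilon_T$ and $N_3\lesssim\kappa$ for the seminorms
$$N_1=\sup_{|P|,|Q|\le1}\langle D,P\otimes Q\rangle,\quad N_2=\sup_{\|P\|,\|Q\|\le1,\ Z\in\mathcal Z_0}\langle(P\otimes Q)D,Z\rangle,\quad N_3=\sup_{Z,Z'\in\mathcal Z_0}\langle ZD,Z'\rangle.$$
We bound their $L^q$ norms for $q=2\lceil\log p\rceil$. Markov's inequality at $e^2$ times each bound then gives total failure probability at most $9p^{-4}\le p^{-2}$.

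**Step 3: decoupling.** We have $\|S\|\le2K+K^2$, and the stacked trajectory has covariance at most $K^5I$. Hence each $TD$ equals $YY'^\top-\mathbb EYY'^\top$ for jointly Gaussian $p\times T$ matrices whose covariances are $O(1)$ in operator norm.

By Jensen's inequality, replacing the expectation with an independent copy can only increase the $L^q$ norm of a seminorm. Rotating the two copies by $45^\circ$ turns their difference into a sum of two products with independent factors. Adding independent Gaussian noise to a factor again increases the norm. Up to a constant, we may thus take $D=YY'^\top/T$ with independent standard Gaussian $Y,Y'$.

**Step 4: the bound on $N_1$.** This moment comparison follows Haagerup and Thorbjørnsen; see Pisier (2012, Section 16). Reshape the columns of $Y,Y'$ into $k\times n$ matrices $Y_t,Y_t'$. Then $N_1=\|V\|/(T\sqrt p)$ with $V=\sum_tY_t'\otimes Y_t$.

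Put $w(t_1,\dots,t_q)=\mathbb E\operatorname{tr}(Y_{t_1}Y_{t_2}^\top\cdots Y_{t_q}^\top)$ and $w_0=w(1,\dots,1)$. Wick's formula gives $0\le w\le w_0$. Since $\sum_tY_t$ has the law of $\sqrt T\,Y_1$, we also have $\sum w=T^{q/2}w_0$. Therefore
$$\mathbb E\|V\|^q\le\mathbb E\operatorname{tr}(VV^\top)^{q/2}=\sum w^2\le T^{q/2}\big(k\,\mathbb E\|Y_1\|^q\big)^2.$$
The $L^q$ norm of $\|Y_1\|$ is $O(\sqrt{n+k})$. Hence $\|N_1\|_{L^q}\lesssim(n+k)/\sqrt{pT}\lesssim\epsilon_T$.

**Step 5: the bounds on $N_2$ and $N_3$.** Let $\sigma$ be the maximum of $\|v^\top Y'\|$ over $s_1$-sparse unit vectors. Gaussian concentration and a union bound over supports give $\|\sigma\|_{L^q}\lesssim\sqrt{T+s_1\log p}\lesssim\sqrt T$.

For each support of $Z$, the form in $N_2$ is trilinear. Its supremum is at most twice its maximum over $1/6$-nets of the three unit balls. Over all supports, these nets have $\exp(O(n^2+k^2+s\log p))$ points. Given $Y'$, each value is a centered Gaussian with standard deviation at most $\sigma/(T\sqrt p)$. Thus $\|N_2\|_{L^q}\lesssim\epsilon_T$.

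Finally, summing over rows bounds $N_3$ by the maximum of $v^\top Dv'$ over $s_1$-sparse unit vectors. The same argument, with $\exp(O(s_1\log p))$ points and standard deviation at most $\sigma/T$, gives $\|N_3\|_{L^q}\lesssim\kappa$. ∎

## S3 Proof of Theorem 2

Put $r=\rho(\vartheta',\vartheta)$ and $Z=S-S'$. With $E,H$ as in Lemma 1,
$$G'(\Pi-\Pi')=E+Z+HS,\qquad\text{so}\qquad|E+Z|\le2|\Pi-\Pi'|+K_0\eta r.$$

In case (a), Lemma 3 gives
$$|Z|^2=\langle E+Z,Z\rangle-\langle E,Z\rangle\lesssim(|E+Z|+\sqrt\eta\,r)|Z|.$$

In case (b), let $\mathsf P$ project each block onto $\mathcal K^\perp$. By Lemma 1, $\mathsf PE=\sum_lP_l\otimes\mathsf PQ_l$. The first part of Lemma 3 gives
$$K^{-2}|Z|^2\le|\mathsf PZ|^2=\langle E+Z,\mathsf PZ\rangle-\langle\mathsf PE,Z\rangle\lesssim(|E+Z|+\sqrt\eta\,r)|Z|.$$

In both cases, Lemma 2 gives $r\lesssim|E|\le|E+Z|+|Z|$. Hence $r+|Z|\lesssim|\Pi-\Pi'|+\sqrt\eta\,r$, and the last term is absorbed when $\eta$ is small. ∎

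## S4 Proof of Theorem 3

Take $K_0$ from Lemma 1 and work on the event of Lemma 4. We prove $\rho(\theta_j,\theta)\le r_j$ by induction. At termination this gives $\rho\le\min\{\epsilon_T/\delta^2,4K^2\}$, which is (7). The claim holds for $j=0$, since the initial error is at most $3+K^2$.

Fix a round and write $r=r_j$. By hypothesis, $\sqrt\eta$, $\kappa$ and $\epsilon_T/r$ are all at most $\delta^2$. No implicit constant below depends on $\delta$.

**The regression step.** Let $E,H$ be as in Lemma 1 for $\vartheta'=\vartheta_j$. The pair $(E,S-S_j)$ corresponds to $\Psi^*=G_jL+S$. It is feasible, since $\|\Psi^*\|\le2K^3+2K+K^2\le5K^3$. Also $G_j\Pi=\Psi^*+HS$.

Put $\Delta_M=\hat M-E$, $\Delta_Z=\hat Z-(S-S_j)$ and $\Delta=\Delta_M+\Delta_Z=\hat\Psi-\Psi^*$. Apart from feasibility, we use only
$$\ell_j(\hat\Psi)\le\ell_j(\Psi^*)+2\delta^2r^2. \tag{S3}$$
Expanding the squares gives
$$\langle\Delta\hat\Gamma,\Delta\rangle\le2\langle HS\hat\Gamma,\Delta\rangle+2\langle G_jD_2,\Delta\rangle+2\delta^2r^2.$$
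Since $\hat\Gamma\succeq0$, Cauchy–Schwarz yields
$$\tfrac12\langle\Delta\hat\Gamma,\Delta\rangle\le2\|\Gamma\||HS|^2+2\langle HD_3,H\rangle+2\langle G_jD_2,\Delta\rangle+2\delta^2r^2.$$
We have $G_j\in2\mathcal M(1)$ and $\mathcal M(r)\subset\mathcal M(1)$. By Lemmas 1 and 4, the right side is $O(\eta^2r^2+\epsilon_Tr+\delta^2r^2)$. Lemma 4 also gives
$$|\langle\Delta D_1,\Delta\rangle|\le|\langle\Delta_MD_1,\Delta_M+2\Delta_Z\rangle|+|\langle\Delta_ZD_1,\Delta_Z\rangle|\lesssim\epsilon_Tr+\kappa r^2.$$
Finally, $\Gamma\succeq G^{-1}\Sigma G^{-\top}\succeq I/(4K)$. Combining these bounds,
$$|\Delta|\lesssim\delta r. \tag{S4}$$

**Case (a).** By Lemma 3,
$$|\Delta_M|^2+|\Delta_Z|^2\le|\Delta|^2+O(\sqrt\eta\,r^2)\lesssim\delta^2r^2.$$
The input to $\operatorname{Inv}$ is $L+G_j^{-1}\Delta_M$, and the input to $\operatorname{Thr}$ is $S+\Delta_Z$. Lemma 2 and (3) give $\rho(\theta_{j+1},\theta)\lesssim\delta r$. This is at most $r/2$ for small $\delta$.

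**Case (b).** Replace Step 2 of the algorithm as follows. Let $\tilde C$ range over a $\delta r$-net of $\{\|\tilde C\|\le K\}$. Let $\tilde{\mathsf P}$ range over a $\delta r$-net of the orthogonal projections on $\mathbb R^{k\times k}$, acting blockwise. Both nets are in operator norm.

Put $\hat\Pi=G_j^{-1}\hat\Psi$. For each pair, choose $\tilde S$ with at most $s_2$ nonzero entries per block to minimize
$$\big|\tilde{\mathsf P}\{(I-W_j\otimes\tilde C)\hat\Pi-\tilde S\}\big|.$$
Form the candidate $\big(\operatorname{Inv}(G_j^{-1}(\hat\Psi-\tilde S),\delta r),\operatorname{Thr}(\tilde S)\big)$. Keep the candidate whose transition matrix is closest to $\hat\Pi$. The minimization separates over blocks, so this takes polynomial time for fixed $k$.

By (S4), $|\hat\Pi-\Pi|\le K|\Delta-HS|\lesssim\delta r$. Take $t$ from the proof of Lemma 1, so that $|tW_j-W|\le Kr$. Then
$$(I-tW_j\otimes C)\Pi-S=(I-tW_j\otimes C)L-((tW_j-W)\otimes C)G^{-1}S.$$
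The first term on the right is bounded and has all blocks in $\mathcal K$. The second has norm $O(\eta r)$.

For the net pair nearest to $(tC,\mathsf P)$, the criterion at $S$ is therefore $O(\delta r)$. Its minimizer satisfies $|\tilde{\mathsf P}(\tilde S-S)|\lesssim\delta r$. By condition (b), the left side is at least $(1/K-\delta r)|\tilde S-S|$. Since $r\le4K^2$, we obtain $|\tilde S-S|\lesssim\delta r$ for small $\delta$.

The input to $\operatorname{Inv}$ is $L+G_j^{-1}(\Delta+S-\tilde S)$, so this candidate has error $O(\delta r)$. Its transition matrix is within $O(\delta r)$ of $\Pi$, and hence so is that of the selected candidate. Theorem 2 gives $\rho(\theta_{j+1},\theta)\lesssim\delta r$, which is at most $r/2$ for small $\delta$. ∎

## S5 Proof of Theorem 4

Take $A=I/2$, $B=I/4$ and $C=\frac14\operatorname{diag}(1,-1,1,\dots)$. Let $W$ be block diagonal, with $\lceil n/6\rceil$ copies of half the adjacency matrix of a three-node path and a zero block of size $n'\ge(n-5)/2$. Each path has $\chi_2-\chi_1=1/4$. By Section S1, (5) holds with an absolute constant, however the last block is changed.

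All models below have $\|W\|\le1$, $\|C\|\le1/2$ and $\|S\|\le\eta/8$. Hence $\|\Pi\|\le1/2$. Set $\Sigma=G(I-\Pi\Pi^\top)G^\top$. Then Assumption 3 holds, and $x_t\sim\mathcal N(0,I)$ in every model. The chain rule for Gaussian transitions gives
$$\operatorname{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\lesssim T\|\Pi-\Pi'\|_F^2\lesssim Tp\,\rho(\theta,\theta')^2.$$
By Fano's inequality, $J\ge16$ models with pairwise divergence at most $\frac14\log J$ cannot be distinguished with error probability below $1/2$. We build two such families. Below, $c_0$ denotes small absolute constants.

**The network term.** Let $\nu=\max(k,n')\asymp\max(k,n)$. There are at least $\max(16,e^{c_0\nu^2})$ zero-diagonal $\nu\times\nu$ matrices $F$ with $\|F\|\le1/10$ and pairwise distances $|F-F'|\gtrsim1$. For large $\nu$, choose them greedily among sign matrices scaled by $c_0/\sqrt\nu$. At least half of these satisfy the norm bound, and a Hamming ball of relative radius $1/4$ has exponentially small measure. For bounded $\nu$, use multiples of one matrix.

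Add $\lambda F$ to $C$ if $\nu=k$, and to the last block of $W$ otherwise. Assumptions 1 and 2 hold with $S=0$. The products $W\otimes C$ are at pairwise distance of order $\lambda$. The choice $\lambda^2=c_0\min\{1,\nu^2/(pT)\}$ gives a lower bound of order $\min\{(n^2+k^2)/T,p\}$.

**The sparse term.** Let $u=\lceil s/100\rceil$. If $p^{u/4}<32$, then $s\log p$ is bounded and the first family suffices. Otherwise, draw $u$ positions uniformly without replacement. Delete those lying in an overfull row, column, country pair or variable pair, where columns have budget $s_1$.

By the condition on $s$ and Markov's inequality, each drawn position is deleted with probability at most $4/100$. At least half of all draws therefore retain at least $0.9u$ positions.

Since $s\le p^{3/2}$, the fraction of draws sharing more than $u/2$ positions with a given draw is at most $(4u/p^2)^{u/2}\le p^{-u/4}$. Greedy selection gives at least $p^{u/4}/2$ admissible supports whose pairwise symmetric differences have at least $0.8u$ positions.

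Marcus et al. (2015) show that every bipartite graph of maximum degree at most $s_1$ has a signing with spectral norm at most $2\sqrt{s_1}$. Sign each support in this way, and give its entries magnitude $c_0\eta\sqrt{\log p/T}$. Then $\|S\|\le\eta/8$, so Assumption 2 holds. The pairwise squared Frobenius distances are of order $c_0^2\eta^2u\log p/T$, and Fano's inequality applies.

The larger of the two lower bounds proves the theorem. ∎

## S6 Proof of Theorem 5

Some $l\le\lceil2K\rceil$ has $\|\Pi^l\|\le1/2$. Hence $\|\Pi^l\|$ decays geometrically, at a rate determined by $K$.

Write the data matrix as $X=X^0+F+F'$. Here $X^0$ is generated by $(e_t)$, and $F$ contains the first $\lceil K_1\log p\rceil$ lags of the factors. Thus $F$ has rank at most $m'=m\lceil K_1\log p\rceil$. Choose $K_1$ so that each column of the remainder $F'$ has expected squared norm at most $p^{-4}$. With probability at least $1-2p^{-3}$,
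$$\|F'\|_F^2\le(T+1)/p,\qquad\|X^0\|\lesssim\sqrt{p+T}.$$

The truncated singular value decomposition $X_{[m']}$ satisfies $\|F-X_{[m']}\|\le2\|X^0+F'\|$, and $F-X_{[m']}$ has rank at most $2m'$. The cleaned data therefore differ from $X^0$ by a matrix with operator norm $O(\sqrt{p+T})$ and nuclear norm $O(m'\sqrt{p+T})$.

Consequently, the lag-zero and lag-one sample moments of the cleaned data differ from those of $X^0$ by $O(m'(p+T)/T)$ in nuclear norm. We have $\|G_j\|\le2$, and $\|\Psi\|\le5K^3$ on the feasible set. Up to a term free of $\Psi$, the two versions of $\ell_j$ thus differ uniformly by
$$O\Big(\frac{m'(p+T)}{pT}\Big)=O(\delta^4r_j^2),$$
where the last bound uses the modified stopping rule. For small $\delta$, the computed $\hat\Psi$ satisfies (S3) for the factor-free data $X^0$. Section S4 then applies with the enlarged $\epsilon_T$. ∎
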